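\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\bbP}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{Sharp Noise Thresholds for a Randomized Newton Method\\ with a Manifold of Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Newton's method with Gaussian noise of amplitude $f(X_n)^\alpha$ when the zeros of the objective $f\geq0$ form a manifold. At an isolated nondegenerate minimizer, every $\alpha>1/2$ gives almost sure convergence. We show that on a manifold the noise can also be too weak. Under a regularity condition on the second fundamental form, the unregularized iteration converges globally and almost surely, with exact order $2\alpha$, for $1/2<\alpha\leq3/4$. The endpoint is sharp: there is one objective on which every $\alpha>3/4$ gives only linear convergence with positive probability. Under a weaker condition, generic in codimension at least two, the window of guaranteed exponents has width of exact order $1/m$, where $m$ is the dimension of the manifold. Evaluating the noise after the Newton step gives order two for every $m$.
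\end{abstract}

\section{Introduction}
Newton's method converges rapidly near a nondegenerate minimizer, but it cannot tell a global minimizer from any other critical point. If the minimum value is known to be zero, one can add noise that vanishes only where the objective does. This idea was developed for gradient descent in \cite{Woj,ERY}. Huynh and Engquist \cite{HE} applied it to Newton's method on the torus, with noise of amplitude $f(X_n)^\alpha$. For a unique nondegenerate minimizer they obtain almost sure convergence when $\alpha>1/2$, and a quadratic rate when $\alpha>1$.

The minimum value is often known in overparameterized problems. There the minimizers typically form a manifold \cite{Cooper}, a case that \cite{HE} leaves for future work. The Hessian is then singular at every solution, and Rebjock and Boumal \cite{RB} show that a Newton step can send points arbitrarily close to the manifold far away from it. The superlinear results that we know of in this setting change the step, by damping \cite{LFQY,LW}, cubic regularization \cite{YZS,RB} or rank truncation \cite{Zeng}. The theory of the unmodified step at singular solutions gives linear convergence from starlike domains \cite{Griewank,IKS}. It assumes nondegeneracy along a null direction of the Hessian, which fails here.

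We ask whether the noise, which was introduced for exploration, can take the place of regularization, and how much of it is needed. The answer depends on the curvature of the manifold, and the following heuristic predicts it. In a typical normal direction, curvature keeps the Hessian just invertible enough for a short Newton step. At distance $r$ from the manifold and angle $\theta$ from a bad direction, the step has length about $r/\theta$ and ends at distance about $(r/\theta)^2$. Progress can therefore stall in a layer $\theta\sim r^{1/2}$, whose thickness is $r^{3/2}\sim f^{3/4}$. The noise has to be strong enough to leave this layer.

Theorem \ref{thm:main} proves almost sure convergence with order $2\alpha$ for $1/2<\alpha\leq3/4$ when the second fundamental form is regular. Theorem \ref{thm:sharp} shows that superlinear convergence can fail for every larger exponent, including the whole quadratic range of \cite{HE}. Under a weaker, generic assumption, Theorems \ref{thm:main} and \ref{thm:window} place the width of the guaranteed window between $1/(4m)$ and $1/(2m-4)$ for manifolds of dimension $m\geq3$. Theorem \ref{thm:swap} shows that a small change in the scheme gives order two. As in \cite{HE}, the convergence proof has an entrance part and a shrinking-tube part. Here, however, closeness to the minimizers does not make a state good, so both parts use the noise to control the inverse Hessian. This use of noise is in the spirit of smoothed analysis \cite{SST}.

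\section{Statement of Results and Proofs}
We work on the flat torus $\T^d$. Write $H=\nabla^2f$, $M=f^{-1}(0)$ and $r(x)=\operatorname{dist}(x,M)$. The smallest singular value of an operator $A$ is $\mu(A)$. Positive constants $c,C,\kappa$ depend only on $f$ and $\alpha$ and may change between occurrences. The notation $a\asymp b$ means $cb\leq a\leq Cb$.

\subsection*{Assumptions}
The standing assumptions are:
\begin{itemize}
\item[\textbf{A1}] $f\in C^\infty(\T^d)$ is nonnegative, and $M$ is a nonempty smooth submanifold without boundary, of dimension $m$ with $1\leq m\leq d-1$.
\item[\textbf{A2}] For every $p\in M$, the kernel of $H(p)$ is the tangent space $\mathcal T_p$ of $M$.
\end{itemize}
Assumption \textbf{A2} is the Morse--Bott condition. It makes $H(p)$ an isomorphism of the normal space $\mathcal N_p$. Let $\II_p:\mathcal T_p\times\mathcal T_p\to\mathcal N_p$ be the second fundamental form. For $\xi\in\mathcal N_p$, the shape operator $S_p(\xi)$ on $\mathcal T_p$ is defined by $\langle S_p(\xi)u,v\rangle=\langle\xi,\II_p(u,v)\rangle$. We use two curvature conditions:
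\begin{itemize}
\item[\textbf{A3}] For every $p\in M$ there is $\xi\in\mathcal N_p$ such that $S_p(\xi)$ is invertible.
\item[\textbf{A4}] For every $p\in M$, if $S_p(\xi)v=0$ with $\xi\neq0$ and $v\neq0$, then $\II_p(v,v)\neq0$.
\end{itemize}

\begin{remark}
Assumption \textbf{A4} holds for hypersurfaces with nonvanishing Gauss curvature. It also holds whenever $\II_p(v,v)\neq0$ for all $v\neq0$. This covers every submanifold of a round sphere, and hence every orbit of a compact group of orthogonal symmetries. Neither condition requires all the shape operators to be invertible.
\end{remark}

Part (a) of the next proposition is a classical observation, going back to Flanders \cite{Flanders}.

\begin{proposition}\label{prop:geometry}
\begin{itemize}
\item[(a)] Let $A+B(z)$ be a family of symmetric operators with $B$ linear in $z$. If the rank is largest at $z_0$, then $\langle B(z)v,v\rangle=0$ for all $z$ and all $v\in\ker(A+B(z_0))$.
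\item[(b)] \textbf{A4} implies \textbf{A3}.
\item[(c)] If $d-m\geq2$, then \textbf{A3} holds for a $C^\infty$-open and dense set of embeddings of any compact $m$-manifold. A closed subset on which \textbf{A3} already holds can be kept fixed in the approximation.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), split the space into the kernel at $z_0$ and its orthogonal complement. For small $t$, the Schur complement of $A+B(z_0+tz)$ on the kernel is $t$ times the compression of $B(z)$, plus $O(t^2)$. It must vanish because the rank cannot increase.

For (b), choose $\xi\neq0$ such that $S_p(\xi)$ has the largest rank. By (a), each $v$ in its kernel has $\II_p(v,v)=0$. Hence $v=0$.

For (c), we use Waterhouse's theorem \cite{Waterhouse}: the pairs of symmetric $m\times m$ matrices with $\det(A-\lambda B)\equiv0$ form an algebraic set of codimension $m+1$. If \textbf{A3} fails at $p$, the shape operators of any two normal vectors form such a pair. The $2$-jets of immersions that violate \textbf{A3} therefore form a closed semialgebraic set of codimension at least $m+1$. This exceeds $\dim M$, so the claim follows from the jet transversality theorem, in its relative form \cite{Hirsch}.
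\end{proof}

In particular, for generic $F\in C^\infty(\T^d,\R^k)$ with $2\leq k<d$, either $F$ has no zero or $f=\frac12\norm F^2$ satisfies \textbf{A1}--\textbf{A3}. Indeed, one first makes $0$ a regular value, and then composes $F$ with a diffeomorphism that realizes the perturbation in (c).

Taylor's theorem, \textbf{A2} and compactness give $r_0>0$ such that
\begin{gather}\label{eq:basic}
f(x)\asymp r(x)^2\quad\text{on }\T^d,\qquad \norm{\nabla f(x)}\geq c\,r(x)\quad\text{if }r(x)\leq r_0.
\end{gather}
Since $\norm{\nabla f}\leq Cr$ everywhere, we also have
\begin{gather}\label{eq:dist}
r(p+e)\geq c\norm{H(p)e}-C\norm e^2,\qquad p\in M,\ e\in\R^d.
\end{gather}

Set $T(x)=x-H(x)^{-1}\nabla f(x)$ if $H(x)$ is invertible, and $T(x)=x$ otherwise. The scheme of \cite{HE} is
\begin{gather}\label{eq:scheme}
X_{n+1}=T(X_n)+f(X_n)^\alpha Z_n,
\end{gather}
with independent $Z_n\sim N(0,I_d)$. Let $\mathcal F_n$ be generated by $Z_0,\dots,Z_{n-1}$. We take $X_0\notin M$, so that almost surely no iterate lies in $M$. As in \cite{HE}, the periodized Gaussian density of $X_{n+1}$ has a uniform positive lower bound whenever the noise amplitude is bounded away from zero.

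We begin with the deterministic step. For $p\in M$ and $e\in\R^d$, put $L_p(e):=S_p(H(p)e)$.

\begin{lemma}[Newton estimate near the manifold]\label{lem:newton}
There is $c_0>0$ with the following property. Let $x=p+e$ with $p\in M$ and $L_p(e)$ invertible, and suppose that $\Delta:=\norm e^2/\mu(L_p(e))\leq c_0$. Then $H(x)$ is invertible and
\begin{gather*}
\norm{T(x)-x}\leq C\Delta,\qquad r(T(x))\leq C\Delta^2.
\end{gather*}
\end{lemma}
\begin{proof}
Since $\mu(L_p(e))\leq C\norm e$, we have $\norm e\leq C\Delta$. Differentiating $\nabla f=0$ twice along a curve in $M$ gives $D^3f(p)[v,v,e]=-\langle L_p(e)v,v\rangle$ for $v\in\mathcal T_p$. In the splitting $\mathcal T_p\oplus\mathcal N_p$, it follows that
\begin{gather*}
H(x)=\begin{pmatrix}-L_p(e)+O(\norm e^2)&O(\norm e)\\O(\norm e)&H(p)|_{\mathcal N_p}+O(\norm e)\end{pmatrix},
\qquad
\nabla f(x)=\begin{pmatrix}O(\norm e^2)\\O(\norm e)\end{pmatrix}.
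\end{gather*}
Eliminating the normal block leaves a system with matrix $-L_p(e)+O(\norm e^2)$ and right-hand side $O(\norm e^2)$. For small $c_0$, this matrix has an inverse of norm at most $2/\mu(L_p(e))$. The tangential part of the step is thus $O(\Delta)$, and the normal part is $O(\norm e)$. Taylor's theorem gives $\nabla f(T(x))=O(\Delta^2)$. As $r(T(x))\leq C\Delta\leq r_0$, the second bound follows from \eqref{eq:basic}.
\end{proof}

Under \textbf{A3} we can fix $p$ and $e_0$ with $L_p(e_0)$ invertible. The lemma and \eqref{eq:dist} then give
\begin{gather}\label{eq:cone}
r(p+te)\asymp t,\qquad r(T(p+te))=O(t^2)\qquad\text{as }t\downarrow0,
\end{gather}
uniformly for $e$ near $e_0$.

From here through Theorem \ref{thm:main}, we assume either \textbf{A3} and set $\nu=m$, or \textbf{A4} and set $\nu=1$. The two cases differ only in the next proposition.

\begin{proposition}[Invertibility of a random shape operator]\label{prop:smallball}
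For all $p\in M$, $w\in\mathcal N_p$ and $t\geq1$, with $Z\sim N(0,I_d)$,
\begin{gather*}
\bbP{\mu(L_p(w+Z))<t^{-1}(1+\norm w)^{1-\nu}}\leq Ct^{-1/(2m)}.
\end{gather*}
\end{proposition}
\begin{proof}
We construct polynomials $\Pi=\Pi_{p,w}$ of degree at most $m$ such that
\begin{gather}\label{eq:poly}
\mathbb E\,\Pi(Z)^2\geq c,\qquad
\mu(L_p(w+z))\geq c\,|\Pi(z)|\,(1+\norm w)^{1-\nu}(1+\norm z)^{1-m}.
\end{gather}
The Carbery--Wright inequality \cite{CW} states that every nonzero polynomial of degree at most $m$ satisfies $\bbP{|\Pi(Z)|\leq\delta(\mathbb E\,\Pi(Z)^2)^{1/2}}\leq Cm\delta^{1/m}$. Taking $\delta=t^{-1/2}$ and applying Markov's inequality to $(1+\norm Z)^{m-1}$ then proves the proposition.

Under \textbf{A3}, let $\Pi(z)=\det L_p(w+z)$. Its part of degree $m$ is $\det L_p(z)$, which is nonzero, independent of $w$ and continuous in $p$. The first bound in \eqref{eq:poly} follows from compactness of $M$ and equivalence of norms on polynomials of degree at most $m$. The second follows from $\mu(A)\geq|\det A|/\norm A^{m-1}$.

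Under \textbf{A4}, let $J=(I+L_p(w)^2)^{-1/2}$ and $\Pi(z)=\det(JL_p(w+z))$. We have $\norm J\leq1$ and $\norm{JL_p(w+z)}\leq1+C\norm z$, which gives the second bound. Suppose that the first fails, so that $\Pi_{p_j,w_j}\to0$ along a sequence with $p_j\to p$. If a subsequence of $w_j$ converged to some $w$, then $\Pi_{p,w}\equiv0$, contrary to \textbf{A3}. Hence $\norm{w_j}\to\infty$.

Pass to a subsequence along which $w_j/\norm{w_j}\to\hat w$, orthonormal eigenbases of $L_{p_j}(w_j)$ converge, and the eigenvalues converge in $[-\infty,\infty]$. Let $V\subset\mathcal T_p$ be spanned by the limiting eigenvectors whose limiting eigenvalues are finite. Let $A$ be the diagonal operator on $V$ with these eigenvalues. Dividing the eigenvalue equations by $\norm{w_j}$ shows that $L_p(\hat w)V=0$.

Now write $JL_{p_j}(w_j+z)$ in the eigenbasis. A row belonging to an infinite limit converges to plus or minus the corresponding row of the identity. Thus $\Pi_{p_j,w_j}(z)$ converges to a nonzero multiple of $\det(A+B(z))$, where $B(z)$ is the compression of $L_p(z)$ to $V$ and the empty determinant is $1$. This determinant must vanish identically. Proposition \ref{prop:geometry}(a) then gives $0\neq v\in V$ with $\langle L_p(z)v,v\rangle=0$ for all $z$, that is, $\II_p(v,v)=0$. Since $S_p(H(p)\hat w)v=0$ and $H(p)\hat w\neq0$, this contradicts \textbf{A4}.
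\end{proof}

\begin{lemma}[Noise followed by a Newton step]\label{lem:step}
Let $a\in\T^d$ and $\sigma>0$, and set
\begin{gather*}
X=a+\sigma Z,\qquad R=r(a)+\sigma,\qquad D=R^{\nu+1}\sigma^{-\nu}\geq R.
\end{gather*}
There is a random variable $\Lambda=\Lambda(a,\sigma,Z)\geq1+\norm Z$, with $\bbP{\Lambda>t}\leq Ct^{-\kappa}$, such that:
\begin{itemize}
\item[(i)] $r(X)\leq\Lambda R$, and if $\Lambda R\leq1$ then $r(X)\geq R/\Lambda$;
\item[(ii)] if $\Lambda D\leq1$, then $\norm{T(X)-X}\leq\Lambda D$ and $r(T(X))\leq\Lambda D^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose measurably a point $p\in M$ nearest to $a$, and write $a=p+\sigma w$ with $w\in\mathcal N_p$ and $\sigma\norm w=r(a)$. Then $R=\sigma(1+\norm w)$, and $X=p+e$ with $e=\sigma(w+Z)$. Define
\begin{gather*}
\Lambda_0=\max\left\{1+\norm Z,\ \frac{1+\norm w}{\norm{H(p)(w+Z)}},\ \frac{(1+\norm w)^{1-\nu}}{\mu(L_p(w+Z))}\right\}.
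\end{gather*}
Let $Z'$ be the component of $Z$ along $w$, or along any unit normal vector if $w=0$. The middle entry is at most $C+C(1+|Z'|)/\bigl|\norm w+Z'\bigr|$, and $Z'$ has a bounded density. Together with Proposition \ref{prop:smallball}, this gives $\bbP{\Lambda_0>t}\leq Ct^{-\kappa}$. By construction,
\begin{gather*}
\norm e\leq\Lambda_0R,\qquad\norm{H(p)e}\geq R/\Lambda_0,\qquad\norm e^2/\mu(L_p(e))\leq\Lambda_0^3D.
\end{gather*}
Let $\Lambda$ be a large constant multiple of $\Lambda_0^6$. Then (i) follows from \eqref{eq:dist}, and (ii) from Lemma \ref{lem:newton}.
\end{proof}

We measure the quality of a state by the contraction that the next step offers. Put $\beta=2\alpha$ and, for $x\notin M$,
\begin{gather*}
\sigma(x)=f(x)^\alpha\asymp r(x)^\beta,\qquad q(x)=\frac{r(T(x))+\sigma(x)}{r(x)}.
\end{gather*}
Write $r_n,\sigma_n,q_n$ for the values at $X_n$. Let $R_n,D_n,\Lambda_n$ be given by Lemma \ref{lem:step} for $(T(X_n),\sigma_n,Z_n)$. Thus $R_n=q_nr_n$ and $\bbP{\Lambda_n>t\mid\mathcal F_n}\leq Ct^{-\kappa}$.

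In the next two lemmas we assume
\begin{gather}\label{eq:range}
\frac12<\alpha\leq\frac12+\frac1{4\nu}.
\end{gather}
The upper bound gives $\sigma(x)^{2\nu}\geq c\,r(x)^{2\nu+1}$. Using also $q_n\geq\sigma_n/r_n$, we obtain
\begin{gather}\label{eq:qD}
r_n^{\beta-1}\leq Cq_n,\qquad D_n^2\leq CR_nq_n^{2\nu+1}.
\end{gather}
In particular, $D_n\leq Cq_n^2$ when $q_n\leq1$.

\begin{lemma}[Entrance into the contracting region]\label{lem:entrance}
Let $\varepsilon>0$ and $\mathcal G=\{x\notin M:q(x)\leq\varepsilon\}$. There is $p_*>0$ such that, from every $X_0\notin M$, the process visits $\mathcal G$ with probability at least $p_*$.
\end{lemma}
\begin{proof}
We choose a large $K\geq1$ and then a small $r_1>0$. In particular, we require $K\sigma(x)\leq r(x)$ whenever $r(x)<r_1$. There are three kinds of states $x$.

\emph{Case 1: $r(x)<r_1$ and $q(x)\leq4$.} Apply Lemma \ref{lem:step} with $a=T(x)$ and the enlarged amplitude $K\sigma(x)$. Then $R\leq5r(x)$ and $D^2\leq CK^{-2\nu}R$. Fix $t_0$, independent of $x$ and $K$, with $\bbP{\Lambda\leq t_0}\geq\frac12$. For small $r_1$ we have $t_0D\leq1$, so on $\{\Lambda\leq t_0\}$,
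\begin{gather*}
q(X)\leq\frac{t_0^2D^2}{R}+Cr(X)^{\beta-1}\leq Ct_0^2K^{-2\nu}+C(5t_0r_1)^{\beta-1}.
\end{gather*}
We take $K$ and $r_1$ so that this is at most $\varepsilon$. Then
\begin{gather*}
E=\{z:\norm z\leq t_0,\ T(x)+K\sigma(x)z\in\mathcal G\}
\end{gather*}
has Gaussian measure at least $\frac12$. The actual step lands in $\mathcal G$ when $Z\in KE$. By a change of variables, this has probability at least $\frac12e^{-K^2t_0^2/2}$.

\emph{Case 2: $r(x)\geq r_1$.} The transition density is bounded below. By \eqref{eq:cone} and $\beta>1$, the set $\mathcal G$ has nonempty interior. So one step reaches $\mathcal G$ with probability bounded below.

\emph{Case 3: $r(x)<r_1$ and $q(x)>4$.} Here $r(T(x))\geq3r(x)$. The distance to $M$ therefore at least doubles unless $\sigma(x)\norm Z>r(x)$, an event of probability at most $Cr(x)^{2\beta-2}$. As long as the process stays in Case 3 and the distance keeps doubling, these conditional probabilities add up to at most
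\begin{gather*}
C\sum_{j\geq0}(2^{-j}r_1)^{2\beta-2},
\end{gather*}
which is at most $\frac12$ for small $r_1$. Doubling cannot continue forever. Hence the process reaches Case 1 or Case 2 with probability at least $\frac12$, and the strong Markov property finishes the proof.
\end{proof}

\begin{lemma}[A tube for the contraction factor]\label{lem:tube}
Let $b=(\beta-1)/4$ and let $\varepsilon\in(0,1)$ be sufficiently small. On the event $\{q_N\leq\varepsilon\}$,
\begin{gather*}
\bbP{q_{N+j}\leq\varepsilon^{(1+b)^j}\text{ for all }j\geq0\ \middle|\ \mathcal F_N}\geq\frac12.
\end{gather*}
\end{lemma}
\begin{proof}
Suppose that $q_n\leq\varepsilon$ and $\Lambda_n\leq q_n^{-b}$. Then $\Lambda_nD_n\leq1$, so Lemma \ref{lem:step} and \eqref{eq:qD} give
\begin{align*}
q_{n+1}&\leq\frac{\Lambda_n^2D_n^2}{R_n}+C(\Lambda_nq_nr_n)^{\beta-1}
\leq C\Lambda_n^2\bigl(q_n^{2\nu+1}+q_n^\beta\bigr)
\leq Cq_n^{1+2b}\leq q_n^{1+b}.
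\end{align*}
Given $\mathcal F_n$, the condition on $\Lambda_n$ fails with probability at most $Cq_n^{b\kappa}$. Summing over the time of the first failure bounds the probability of leaving the tube by $C\sum_{j\geq0}\varepsilon^{b\kappa(1+b)^j}$. This is at most $\frac12$ for small $\varepsilon$.
\end{proof}

The two lemmas yield the convergence theorem. Below, \emph{superlinear} means that $f(X_{n+1})/f(X_n)\to0$.

\begin{theorem}[Global almost sure convergence with order $2\alpha$]\label{thm:main}
Assume \textbf{A1}--\textbf{A2} and one of the following:
\begin{itemize}
\item[(a)] \textbf{A4} holds and $\frac12<\alpha\leq\frac34$;
\item[(b)] \textbf{A3} holds and $\frac12<\alpha\leq\frac12+\frac1{4m}$.
\end{itemize}
For every $X_0\notin M$, the iterates \eqref{eq:scheme} almost surely converge to a random point $x^*\in M$, and for all large $n$,
\begin{gather}\label{eq:order}
n^{-C}\leq\frac{\norm{X_{n+1}-x^*}}{\norm{X_n-x^*}^{2\alpha}}\leq n^C.
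\end{gather}
The convergence is superlinear, and $\log\norm{X_{n+1}-x^*}/\log\norm{X_n-x^*}\to2\alpha$.
\end{theorem}
\begin{proof}
In both cases \eqref{eq:range} holds. Let $\mathcal E$ be the event that the bounds of Lemma \ref{lem:tube} hold for some $N$. Lemmas \ref{lem:entrance} and \ref{lem:tube} and the Markov property give $\bbP{\mathcal E\mid\mathcal F_n}\geq p_*/2$ for every $n$. By L\'evy's zero--one law, $\bbP{\mathcal E}=1$. By the Borel--Cantelli lemma, almost surely $\Lambda_n\leq n^{2/\kappa}$ for large $n$.

Fix a path with both properties, and let $n$ be large. Then $q_n$ decays doubly exponentially, and by \eqref{eq:qD} so does $r_n$. Also $\Lambda_nD_n\leq1$, and $r_{n+1}/r_n\leq\Lambda_nq_n\to0$. This proves superlinear convergence.

Next we show that the noise determines the size of the error. Put $W_n=R_n/\sigma_n\geq1$. Since $R_n^{1-\beta}=R_n(q_nr_n)^{-\beta}\leq Cq_n^{-\beta}W_n$, we have
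\begin{gather*}
W_{n+1}-1=\frac{r(T(X_{n+1}))}{\sigma_{n+1}}
\leq C\Lambda_nD_n^2\left(\frac{\Lambda_n}{R_n}\right)^\beta
\leq C\Lambda_n^3q_n^{2\nu+1-\beta}\,W_n.
\end{gather*}
The coefficient of $W_n$ tends to zero, so $W_n\to1$. Hence $R_n$ and $D_n=R_nW_n^\nu$ are both comparable to $r_n^\beta$. Lemma \ref{lem:step} now gives
\begin{gather*}
n^{-C}\leq r_{n+1}/r_n^\beta\leq n^C,\qquad
\norm{X_{n+1}-X_n}\leq\Lambda_{n-1}D_{n-1}+\Lambda_n\sigma_n\leq n^Cr_n.
\end{gather*}
The steps are summable, so $X_n$ converges to some $x^*\in M$. Since $r_{n+1}/r_n\to0$, summation gives $r_n\leq\norm{X_n-x^*}\leq n^Cr_n$, and \eqref{eq:order} follows. The last claim follows because $\log(1/r_n)$ grows exponentially.
\end{proof}

\begin{remark}\label{rem:lower}
The lower bound on $\alpha$ is necessary. When $\sigma_n$ is small, we have $r_{n+1}\geq c\sigma_n$ with conditional probability at least $\frac12$. This follows from the triangle inequality if $r(T(X_n))$ exceeds a large multiple of $\sigma_n$, and from Lemma \ref{lem:step}(i) otherwise. For $0<\alpha\leq\frac12$, the conditional Borel--Cantelli lemma then shows that superlinear convergence has probability zero.
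\end{remark}

Convergence of the function values alone holds in a wider range.

\begin{proposition}\label{prop:values}
Under \textbf{A1}--\textbf{A3}, if $\frac12<\alpha<1$, then $f(X_n)\to0$ almost surely.
\end{proposition}
\begin{proof}
Choose $b>0$ with $2b<\beta-1$ and $3b<\beta(2-\beta)$. For small $\varepsilon$, let $\mathcal G'=\{x:0<r(x)\leq\varepsilon,\ r(T(x))\leq\sigma(x)\}$. If $X_n\in\mathcal G'$, then $R_n\asymp D_n\asymp r_n^\beta$. If also $\Lambda_n\leq r_n^{-b}$, then Lemma \ref{lem:step} gives
\begin{gather*}
r_{n+1}\leq r_n^{1+b},\qquad r(T(X_{n+1}))/\sigma_{n+1}\leq C\Lambda_n^3R_n^{2-\beta}\leq1.
\end{gather*}
Summing failure probabilities as in Lemma \ref{lem:tube}, we see that $r_n\to0$ with probability at least $\frac12$ from any point of $\mathcal G'$. This set has nonempty interior by \eqref{eq:cone}, because $\beta<2$. Thus, for each $\delta>0$, the probability $\bbP{r_j\to0\mid\mathcal F_n}$ is bounded below on $\{r_n\geq\delta\}$, uniformly in $n$. By L\'evy's zero--one law it tends to zero almost surely on $\{r_j\not\to0\}$. That event is therefore null.
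\end{proof}

\subsection*{Sharpness}
To show that the upper bounds on $\alpha$ are needed, we construct thin regions that the Newton map preserves and that weak noise may never leave. The probabilistic part is the product argument from the tube lemmas of \cite{HE}.

\begin{lemma}[Trapping]\label{lem:trap}
Let $\mathcal U$ be a nonempty open set and let $h:\mathcal U\to(0,1]$ satisfy $f\leq Ch^{\ell'}$. Suppose that there are $\delta,\ell>0$ and $\lambda\in(0,1)$ such that
\begin{gather*}
x\in\mathcal U,\ \norm z\leq\delta h(x)^\ell\quad\Longrightarrow\quad T(x)+z\in\mathcal U,\ \ h(T(x)+z)\leq\lambda h(x).
\end{gather*}
If $\alpha>\ell/\ell'$ and $X_0\notin M$, then with positive probability $X_n\in\mathcal U$ and $\sigma_n\norm{Z_n}\leq\delta h(X_n)^\ell$ for all $n\geq1$.
\end{lemma}
\begin{proof}
The first iterate has a positive density, so $\bbP{X_1\in\mathcal U}>0$. By induction, it then suffices that $\norm{Z_n}\leq c\delta\lambda^{-(n-1)(\alpha\ell'-\ell)}$ for all $n\geq1$. These events are independent of each other and of $X_1$. Each has positive probability, and their complements have summable probabilities.
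\end{proof}

Both examples use coordinates $x=(s,y)\in\R^m\times\R^{d-m}$ and a local model
\begin{gather}\label{eq:model}
f(s,y)=\tfrac12(y-\phi(s))^TG(s)^{-1}(y-\phi(s)),
\end{gather}
where $G(s)$ is symmetric and positive definite. Suppose that a compact submanifold $M\subset\R^d$ agrees with the graph of $\phi$ near finitely many points. Use a partition of unity to join \eqref{eq:model} near those points, $\operatorname{dist}(\cdot,M)^2$ near the rest of $M$, and the constant $1$ elsewhere. After a dilation, this gives a function on $\T^d$ satisfying \textbf{A1}--\textbf{A2}. The dilation conjugates $T$ and changes only the constants in Lemma \ref{lem:trap}, so we suppress it.

\begin{lemma}[The Newton step for the model]\label{lem:model}
Use coordinates $(s,\xi)$, where $y=\phi(s)+G(s)\xi$, and put $Q(s,\xi)=\frac12\xi^TG(s)\xi$. If the matrix in \eqref{eq:N1} is invertible, then so is $H$. The Newton point is then $(s+u,\xi^+)$, where
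\begin{align}
\nabla_s^2(\xi\cdot\phi+Q)\,u&=\nabla_sQ,\label{eq:N1}\\
G(s+u)\xi^+&=(DG(s)u)\xi-\bigl[\phi(s+u)-\phi(s)-D\phi(s)u\bigr].\label{eq:N2}
\end{align}
Here derivatives in $s$ are taken with $\xi$ fixed.
\end{lemma}
\begin{proof}
The Euclidean gradient of $f$ is $(-\nabla_s(\xi\cdot\phi+Q),\ \xi)$. Its Jacobian with respect to $(s,\xi)$ is block triangular, which proves the first claim. The Newton step is the tangent vector along which the derivative of $\nabla f$ equals $-\nabla f$. By the second block, it has the form $(u,-\xi)$ in these coordinates. The first block reduces to \eqref{eq:N1}, because $\xi\cdot\phi$ is linear and $Q$ is quadratic in $\xi$. The $y$-component of this tangent vector is $D\phi\,u+(DG\,u)\xi-G\xi$. Adding it to $y=\phi+G\xi$ gives \eqref{eq:N2}.
\end{proof}

In the first example the gradient cycles through three directions in which the shape operator is singular.

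\begin{theorem}[The exponent $3/4$ is sharp]\label{thm:sharp}
There is a function on $\T^6$ satisfying \textbf{A1}--\textbf{A4}, with $m=3$, such that for every $\alpha>\frac34$ and every $X_0\notin M$,
\begin{gather*}
\bbP{\frac1{30}\leq\frac{f(X_{n+1})}{f(X_n)}\leq\frac18\ \text{ for all }n\geq1}>0.
\end{gather*}
\end{theorem}
\begin{proof}
Let $\mathbf e_j$ be the standard basis of $\R^3$, with indices modulo $3$. Near $s=0$, define
\begin{gather*}
\mathbf n_j=\mathbf e_j-\tfrac32s_j\mathbf e_{j+1},\qquad g_j=1-2s_{j+1},\\
\phi=\sum_j\left(-\tfrac12s_j^2\,\mathbf e_j+\tfrac14s_j^3\,\mathbf e_{j+1}\right),\qquad
G=\sum_jg_j\,\mathbf n_j\mathbf n_j^T.
\end{gather*}
Then $\partial_j^2\phi=-\mathbf n_j$, and the mixed derivatives of $\phi$ vanish.

\emph{The manifold.} The product of the three circles $s_j^2+(y_j+1)^2=1$ lies on a sphere, so it has $\II(v,v)\neq0$ for all $v\neq0$. Near the origin it is the graph of a map $\phi_0$ with $\phi-\phi_0=O(\norm s^3)$. Replace $\phi_0$ by $\phi_0+\chi(s/\delta_0)(\phi-\phi_0)$, where $\chi$ is a cutoff equal to $1$ near $0$. This change has size $O(\delta_0)$ in $C^2$. For small $\delta_0$ the resulting manifold $M$ therefore satisfies \textbf{A4}. Extend \eqref{eq:model} as described above.

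\emph{The region.} Put $\zeta_j=\mathbf n_j\cdot\xi$. Then $(s,\zeta)$ are smooth coordinates near the origin, and
\begin{gather*}
G\xi=\sum_jg_j\zeta_j\mathbf n_j,\qquad f=Q=\tfrac12\sum_jg_j\zeta_j^2.
\end{gather*}
For small $\eta>0$, let $\mathcal U_i$ be the open set of points with
\begin{gather*}
(\zeta_i,\zeta_{i+1},\zeta_{i+2})=\left(\tfrac12h^2,\ \tfrac a2h^3,\ -bh^3\right),\\
h>0,\qquad 0.9<a<1.1,\qquad 3<b<5,\qquad\norm s+2h<\eta.
\end{gather*}
These three sets are disjoint. On their union $\mathcal U$ we have $f=\frac18h^4(1+O(\eta))$. All implied constants in this proof are independent of $\eta$. By cyclic symmetry it suffices to follow a point $x\in\mathcal U_1$.

\emph{The step.} We have $\xi=O(h^2)$ and
\begin{gather*}
\nabla_s^2(\xi\cdot\phi+Q)=-\operatorname{diag}(\zeta)+O(h^4),\qquad
\partial_jQ=-\zeta_{j-1}^2-\tfrac32g_j\zeta_j\xi_{j+1}.
\end{gather*}
Divide row $j$ of \eqref{eq:N1} by $-\zeta_j$. Since $|\zeta_j|\geq ch^3$, the matrix becomes $I+O(h)$, and the right-hand side becomes $\zeta_{j-1}^2/\zeta_j+O(h^2)$. Hence
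\begin{gather*}
u=\frac h{2a}\,\mathbf e_2+O(h^2).
\end{gather*}
Write $\mathbf n_j^+=\mathbf n_j(s+u)$. Expanding the cubic polynomial $\phi$ gives
\begin{gather*}
-\bigl[\phi(s+u)-\phi(s)-D\phi(s)u\bigr]=\sum_j\left(\tfrac12u_j^2\,\mathbf n_j^++\tfrac12u_j^3\,\mathbf e_{j+1}\right).
\end{gather*}
Moreover, $(\partial_2G)\xi=-2\zeta_1\mathbf n_1-\frac32g_2(\zeta_2\mathbf e_3+\xi_3\mathbf n_2)$, while $u_1$ and $u_3$ contribute only $O(h^4)$ to \eqref{eq:N2}. Therefore
\begin{gather*}
\sum_jg_j(s+u)\,\zeta_j^+\mathbf n_j^+
=\left(\tfrac12u_2^2+O(h^3)\right)\mathbf n_2^++\tfrac12u_2^3\,\mathbf e_3-h^2u_2\,\mathbf n_1^++O(h^4).
\end{gather*}
Since $\mathbf e_3=\mathbf n_3^++O(\eta)$ and $g_j=1+O(\eta)$, we conclude that
\begin{gather}\label{eq:cycle}
\zeta_2^+=\tfrac12u_2^2(1+O(\eta)),\qquad
\zeta_3^+=\tfrac12u_2^3(1+O(\eta)),\qquad
\zeta_1^+=-h^2u_2(1+O(\eta)).
\end{gather}

\emph{Invariance.} Adding a vector $z$ with $\norm z\leq\eta h^3$ changes $(s,\zeta)$ by $O(\eta h^3)$. So \eqref{eq:cycle} also holds at $T(x)+z$. In the parametrization of $\mathcal U_2$, this point has
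\begin{gather*}
h^+=\frac h{2a}(1+O(\eta)),\qquad a^+=1+O(\eta),\qquad b^+=4a^2+O(\eta).
\end{gather*}
For small $\eta$ we get $0.9<a^+<1.1$, $3<b^+<5$ and $0.45<h^+/h<0.56$. The coordinate $s$ moves by at most $0.6h$, so $\norm s+2h$ decreases. Thus $T(x)+z\in\mathcal U_2$.

Lemma \ref{lem:trap} now applies with $\ell=3$ and $\ell'=4$. The bounds on the ratio follow from $\frac1{30}<0.45^4$ and $0.56^4<\frac18$.
\end{proof}

\begin{remark}
By Theorems \ref{thm:main} and \ref{thm:sharp} and Remark \ref{rem:lower}, an exponent $\alpha>0$ guarantees almost sure superlinear convergence for all objectives satisfying \textbf{A1}--\textbf{A4} if and only if $\frac12<\alpha\leq\frac34$. Taking $z=0$ in the last proof also gives an open set, accumulating at $M$, from which the noiseless Newton method converges only linearly.
\end{remark}

Without \textbf{A4}, an eigenvalue of the shape operator can vanish to order $m$ as the normal direction varies. The trapping region can then be much thicker.

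\begin{theorem}[The window closes at rate $1/m$]\label{thm:window}
For each $m\geq3$ there is a function on $\T^{m+2}$ satisfying \textbf{A1}--\textbf{A3}, with $\dim M=m$, that has the following property. For every $\alpha>\frac12+\frac1{2(m-2)}$ and every $X_0\notin M$, with positive probability $f(X_n)$ tends to zero only linearly and $X_n$ does not converge.
\end{theorem}
\begin{proof}
Let $A$ and $B$ be the $m\times m$ matrices $A_{ij}=\mathbf 1_{\{i+j=m+2\}}$ and $B_{ij}=\mathbf 1_{\{i+j=m+1\}}$. Near the two points $s=\pm\mathbf e_1$, $y=0$, use \eqref{eq:model} with
\begin{gather*}
\phi(s)=\tfrac12\left(s^TAs,\ -s^TBs\right),\qquad
G(s)=\operatorname{diag}(g(s_1),1),\qquad
g(t)=1-\frac12\log\frac{1+|t|}2.
\end{gather*}
The function $g$ satisfies, for $t$ near $\pm1$,
\begin{gather}\label{eq:g}
g(\pm1)=1,\qquad t+\frac{g'(t)}{g''(t)}=-\operatorname{sgn}t,\qquad\frac{g'(t)^2}{g''(t)}=\frac12.
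\end{gather}

\emph{The manifold.} In the coordinates $s$, the scalar second fundamental forms of the graph of $\phi$ are $\xi_1A-\xi_2B$. Since $B$ is invertible, the graph satisfies \textbf{A3}. Take a smoothly embedded $m$-sphere containing the disc $\{\norm s\leq2,\ y=0\}$, and apply $(s,y)\mapsto(s,y+\phi(s))$. By Proposition \ref{prop:geometry}(c), a perturbation that fixes the image of the disc makes \textbf{A3} hold everywhere. Extend $f$ as before.

\emph{The step.} Let $\xi_1>0$ and $\theta=\xi_2/\xi_1$. Equation \eqref{eq:N1} reads
\begin{gather*}
\left(A-\theta B+\tfrac12g''\xi_1\,\mathbf e_1\mathbf e_1^T\right)u=\tfrac12g'\xi_1\,\mathbf e_1.
\end{gather*}
Rows $2,\dots,m$ say that $u_{j+1}=\theta u_j$. The first row then gives the unique solution
\begin{gather*}
u=\tau(1,\theta,\dots,\theta^{m-1}),\qquad\tau=\frac{g'}{g''-2\theta^m/\xi_1},
\end{gather*}
provided that the denominator is nonzero. Equation \eqref{eq:N2} becomes
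\begin{gather*}
g(s_1+\tau)\,\xi_1^+=g'\tau\xi_1-\tfrac{m-1}2\tau^2\theta^m,\qquad\xi_2^+=\tfrac m2\tau^2\theta^{m-1}.
\end{gather*}

\emph{Invariance.} For small $\eta$, define $h$ and $\mathcal U$ by
\begin{gather*}
\xi_1=h^{m-2},\quad h>0,\qquad|\theta|<\eta h,\qquad\bigl||s_1|-1\bigr|<\eta,\qquad\norm{(s_2,\dots,s_m)}+h<\eta.
\end{gather*}
On $\mathcal U$ we have $\theta^m/\xi_1=O(\eta^2)$ and $\theta^{m-1}=O(\eta^2h^{m-1})$. Let $\norm z\leq\eta^2h^{m-1}$. By \eqref{eq:g}, the point $T(x)+z$ satisfies
\begin{gather*}
s_1^+=-\operatorname{sgn}s_1+O(\eta^2),\qquad
\xi_1^+=\tfrac12\xi_1(1+O(\eta)),\qquad
\theta^+=O(\eta^2h),
\end{gather*}
with constants independent of $\eta$. Thus $h^+=2^{-1/(m-2)}h(1+O(\eta))$, while $(s_2,\dots,s_m)$ moves by $O(\eta h)$. For small $\eta$, the new point lies in $\mathcal U$.

Since $f\asymp h^{2(m-2)}$ on $\mathcal U$, Lemma \ref{lem:trap} applies with $\ell=m-1$ and $\ell'=2(m-2)$. On the trapping event, $f(X_{n+1})/f(X_n)=\frac14+O(\eta)$, and $s_1$ alternates between neighborhoods of $1$ and $-1$.
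\end{proof}

\begin{remark}
With no curvature assumption, no exponent is guaranteed to work. Take $d=2$, $\phi=0$ and $G=g$, and let $M$ be a closed curve containing the segment $[-2,2]\times\{0\}$. By \eqref{eq:g}, the Newton map near $(\pm1,0)$ is $(s,\xi)\mapsto(-\operatorname{sgn}s,\ \xi/2)$. Apply Lemma \ref{lem:trap} on $\{||s|-1|<\eta,\ 0<\xi<\eta\}$ with $h=\xi$, $\ell=1$ and $\ell'=2$. For every $\alpha>\frac12$, the iterates fail to converge with positive probability.
\end{remark}

The scheme \eqref{eq:scheme} sets the size of the noise before the outcome of the Newton step is known. If the size is set afterwards, the noise can always be made comparable to the remaining distance. Consider
\begin{gather}\label{eq:swap}
X_{n+1}=T(X_n)+f(T(X_n))^{1/2}Z_n.
\end{gather}
Each iteration still uses one function value, one gradient and one Hessian.

\begin{theorem}[Order two]\label{thm:swap}
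Assume \textbf{A1}--\textbf{A3}. For every $X_0$, the iterates \eqref{eq:swap} almost surely converge to a point $x^*\in M$, and $\norm{X_{n+1}-x^*}\leq n^C\norm{X_n-x^*}^2$ for all large $n$. Either the iteration reaches $x^*$ in finitely many steps, or
\begin{gather*}
\liminf_{n\to\infty}\frac{\log\norm{X_{n+1}-x^*}}{\log\norm{X_n-x^*}}\geq2.
\end{gather*}
\end{theorem}
\begin{proof}
Put $\rho_n=r(T(X_n))$. If $\rho_n=0$, the iteration stops at a minimizer. Otherwise apply Lemma \ref{lem:step} with $\sigma=f(T(X_n))^{1/2}\asymp\rho_n$. Then $R_n\asymp D_n\asymp\rho_n$, whatever the value of $\nu$. For small $\varepsilon$, the conditions $\rho_n\leq\varepsilon$ and $\Lambda_n\leq\rho_n^{-1/4}$ therefore imply
\begin{gather*}
\rho_{n+1}\leq C\Lambda_n\rho_n^2\leq\rho_n^{3/2}.
\end{gather*}
As in Lemma \ref{lem:tube}, once $\rho_n\leq\varepsilon$ this continues forever with probability at least $\frac12$. If $\rho_n>\varepsilon$, the transition density is bounded below, and $\{x:r(T(x))\leq\varepsilon\}$ has nonempty interior by \eqref{eq:cone}. By L\'evy's zero--one law, $\rho_n$ almost surely decays doubly exponentially.

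On paths that do not stop, the Borel--Cantelli lemma gives $\Lambda_n\leq n^C$ for large $n$. Lemma \ref{lem:step} then yields
\begin{gather*}
\rho_n\leq n^C\rho_{n-1}^2,\qquad n^{-C}\rho_{n-1}\leq r_n\leq n^C\rho_{n-1},\qquad\norm{X_{n+1}-X_n}\leq n^C\rho_{n-1}.
\end{gather*}
Summing the steps shows that $X_n\to x^*\in M$ and $r_n\leq\norm{X_n-x^*}\leq n^Cr_n$. Both rate statements follow.
\end{proof}

\section{Conclusion and Future Directions}
When the minimizers form a curved manifold, the noise in the randomized Newton method also keeps the iterates away from the singular set of the Hessian. This places a lower bound on its size. Under \textbf{A4}, the exponents that guarantee almost sure superlinear convergence are exactly $1/2<\alpha\leq3/4$, so the best guaranteed order for \eqref{eq:scheme} is $3/2$. Under \textbf{A3} the best guaranteed order is $1+\Theta(1/m)$, whereas \eqref{eq:swap} has order two for every $m$.

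Several questions remain open. Our thresholds concern the worst objective in each class. The examples are specially constructed, and we do not know whether such traps can survive perturbation of $f$. The bounds $1/(4m)$ and $1/(2m-4)$ differ by a factor of about two for large $m$. We have also not decided whether Proposition \ref{prop:values} holds for $\alpha\geq1$. Finally, the results are asymptotic and give no useful bound on the time spent in exploration, which would be needed for a practical comparison with regularized methods.

\end{document}
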